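\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage{natbib}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$\medskip}

\title{The Value of Adaptivity in the Search and Rescue Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In the search and rescue game, $k$ targets are hidden on a graph, and a Searcher tries to find them all before some hazard ends her search. We ask how much she gains by being allowed to change her plan as targets are found. The {\em adaptivity gap} of a graph is the supremum of the ratio of the adaptive to the non-adaptive value of the game, over all subdivisions of the graph and all success probabilities. For every fixed $k\ge 2$, we characterize the classes of graphs on which the gap is bounded. The gap is infinite unless the graph is a cactus. For a cactus, it is bounded above and below by polynomials in one parameter, which records how deeply the cycles are nested and how many junctions they carry. As a function of $k$, the worst-case gap is linear for cycles and exponential for trees. For the continuous game on a circle, we show that the gap is $(k+1)/e+O(1/k)$, and we determine the non-adaptive value to within a factor $e^{1/(2k^2)}$ when the success probability is at most $e^{-k(k+1)}$.
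\end{abstract}

\newpage

\section{Introduction}

The {\em search and rescue game} of \cite{Lidbetter20} describes a search that is dangerous for the Searcher. A Hider places $k$ targets on the vertices of a graph. The Searcher starts at a root and carries out an {\em expanding search} \citep{AL13}, so that each vertex she searches is adjacent to one she has already searched. Every vertex has a {\em success probability}, which is the chance that she is able to go on after searching it. She wishes to maximize the probability of rescuing all the targets, and the Hider wishes to minimize it.

With several targets there are two natural versions of the game. A {\em non-adaptive} Searcher fixes her order of search in advance, whereas an {\em adaptive} Searcher may react to what she finds. For a team that spreads out over a network of trails, reacting requires communication, so it is useful to know on which networks this is worth having.

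\cite{LX22} studied both versions on a cycle. They solved the adaptive game for equal success probabilities and in a continuous model. For the non-adaptive game with several targets they solved a special case, and in the continuous model they gave bounds on the value whose ratio tends to infinity as the terrain becomes more dangerous.

Here we compare the two versions on all graphs. For any fixed $k\ge2$, we show that the advantage of an adaptive Searcher is bounded, over all subdivisions of the graphs in a class and all success probabilities, if and only if three conditions hold: no two cycles share an edge; a path from the root can run along only a bounded number of cycles; and each cycle has a bounded number of junctions. In particular, the advantage on trees is bounded independently of their size, and the same is true of cycles, but it is unbounded on cycles with leaves attached.

General accounts of search games are given by \cite{AG03} and \cite{H16}. The closest earlier comparison of the two kinds of Searcher is that of \cite{Lidbetter13}, where the payoff is the expected cost of finding all the targets. In that model adaptivity is of no benefit when there is no graph structure, and on a circle it changes the value by a factor of at most $9/8$. \cite{LL19} also consider search plans fixed in advance, in games where a box may hold several objects. For one target, the search and rescue game was solved on trees by \cite{Lidbetter20} and extended to partial orders by \cite{BF23}. The term adaptivity gap comes from stochastic optimization \citep{DGV08,BSZ19}, where the unknown quantities are usually independent with given distributions. In our setting an adversary chooses their joint distribution, and he may choose differently against the two kinds of Searcher.

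Section~\ref{sec:prelim} defines the game and states the characterization. In Section~\ref{sec:cycle} we show that the gap of a cycle lies between $(k+1)/e$ and $k+1$. Section~\ref{sec:lower} shows that each of the three conditions is necessary. It also shows that for fixed $k$, the largest ratio of the two values on graphs with $n$ vertices has order $n^{k-1}$. In Section~\ref{sec:upper} we prove that the conditions are sufficient, by constructing approximately optimal strategies for both players. Section~\ref{sec:cont} treats the continuous game on a circle, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $G$ be a finite connected graph with root $O$. Each vertex $v\ne O$ has a success probability $p_v\in(0,1)$, and $p_O=1$. We call $c_v\equiv-\log p_v$ the {\em weight} of $v$ and write $c(S)=\sum_{v\in S}c_v$. A {\em region} is a connected set of vertices containing $O$.

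A pure strategy for the Hider is a set $H$ of $k$ non-root vertices. A non-adaptive pure strategy for the Searcher is an ordering of the vertices in which every initial segment is a region. An adaptive pure strategy builds such an ordering one vertex at a time, and each choice may depend on which of the earlier vertices contained targets. We take it to be defined for all histories, so that it can be run against a set $H$ of any size. Let $S_\sigma(H)$ be the region that strategy $\sigma$ has searched when the last vertex of $H$ is found. The payoff is
\[
P(H,\sigma)\equiv\prod_{v\in S_\sigma(H)}p_v=e^{-c(S_\sigma(H))}.
\]
Both versions are finite zero-sum games. We denote the adaptive value by $V_A$ and the non-adaptive value by $V_N$. Clearly $V_N\le V_A$, with equality if $k=1$. From now on we assume $k\ge2$.

A subdivision of $G$ is obtained by replacing edges with paths, and it describes the same system of trails in finer detail. The {\em adaptivity gap} of $G$ is
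\[
\rho_k(G)\equiv\sup\frac{V_A}{V_N},
\]
where the supremum is over all subdivisions of $G$ with at least $k$ non-root vertices, and all success probabilities. The values are positive and continuous in the weights, so we may allow vertices of weight zero without changing $\rho_k(G)$.

A {\em cactus} is a connected graph in which every edge lies on at most one cycle. Each cycle of a cactus has a unique vertex nearest to $O$, and we call the path formed by its other vertices a {\em ring}. Distinct rings are disjoint. A {\em cell} is either a ring or a single vertex that lies in no ring, so the cells partition the vertices.

Each cell $X\neq\{O\}$ has an {\em anchor}, which is the vertex from which every path from $O$ first enters $X$. The anchor of a ring is the remaining vertex of its cycle. The cells form a rooted tree, in which the parent of a cell is the cell containing its anchor. An {\em interval} of a cell is a possibly empty set of consecutive vertices. We will often use the following observation: a set $S$ containing $O$ is a region if and only if, for every cell $X\ne\{O\}$ that $S$ meets, $S$ contains the anchor of $X$ and $X\setminus S$ is an interval.

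A {\em junction} of a ring is a vertex of the ring that is an anchor, or equivalently one that has degree at least 3. Let $\kappa(G)$ be the least integer $\kappa$ such that every ring has at most $\kappa$ junctions and every path from the root in the tree of cells contains at most $\kappa$ rings. This number is unchanged by subdivision. It is 0 for a tree and 1 for a cycle.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and let $G$ be a connected rooted graph.
\begin{enumerate}
\item[(i)] If $G$ is not a cactus, then $\rho_k(G)=\infty$.
\item[(ii)] If $G$ is a cactus with $\kappa(G)=\kappa$, then
\[
\kappa\le\rho_k(G)\le k(k+1)\left(40ek^2(\kappa+1)^3\right)^k.
\]
\item[(iii)] If $G$ is a tree, then $\rho_k(G)\le k(k+1)(5e)^k$.
\end{enumerate}
In particular, $\rho_k$ is bounded on a class of rooted graphs if and only if they are all cacti and $\kappa$ is bounded on the class.
\end{theorem}

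We finish this section with two lemmas that will be used to build non-adaptive strategies.

\begin{lemma}\label{lem:cover}
If every Hider strategy is contained in some member of a family $\mathcal F$ of regions, then $1/V_N\le\sum_{F\in\mathcal F}e^{c(F)}$.
\end{lemma}
\begin{proof}
The Searcher chooses $F$ with probability proportional to $e^{c(F)}$ and searches it first. If $H\subseteq F$, this choice has payoff at least $e^{-c(F)}$.
\end{proof}

For a ring $X$, a set $J\subseteq X$ and an integer $j\ge0$, let
\begin{align}
g(X,J,j)\equiv\min_{Y\subseteq X,\ |Y|\le j}\ \max\{c(I): I \text{ is an interval of $X$ disjoint from } J\cup Y\}. \label{eq:g}
\end{align}
The next lemma is a form of the classical packing theorem for intervals, usually attributed to Gallai.

\begin{lemma}\label{lem:intervals}
There are $j+1$ pairwise disjoint intervals of $X$ that avoid $J$ and each have weight at least $g(X,J,j)$.
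\end{lemma}
\begin{proof}
Write $g=g(X,J,j)$. If $g=0$, take empty intervals. Otherwise, call an interval large if it avoids $J$ and has weight at least $g$. Repeatedly select, among the large intervals lying to the right of those already selected, one whose right end is leftmost. Every large interval contains the right end of a selected one. If at most $j$ were selected, these right ends would form a set $Y$ contradicting~(\ref{eq:g}).
\end{proof}

\section{Searching a cycle}
\label{sec:cycle}

As in \cite{LX22}, let $C_n$ be the cycle whose non-root vertices are $1,\ldots,n$ in clockwise order.

\begin{theorem}\label{thm:cycle}
For any success probabilities on $C_n$, we have $V_A\le(k+1)V_N$. The supremum of $V_A/V_N$ over all $n$ and all equal success probabilities is at least $(k+1)/e$.
\end{theorem}
\begin{proof}
Let $X=\{1,\ldots,n\}$ and $g=g(X,\emptyset,k)$. By choosing a set that contains an optimal $Y$ in~(\ref{eq:g}), the Hider ensures that $V_A\le e^{g-c(X)}$. Any $k$ targets miss one of the $k+1$ intervals of Lemma~\ref{lem:intervals}. Applying Lemma~\ref{lem:cover} to the complements of these intervals gives $V_N\ge e^{g-c(X)}/(k+1)$.

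For the second statement, let $s$ be a positive integer, let $m=(k+1)s+1$ and $n=km$, and let every success probability be $p=s/(s+1)$. The adaptive strategy of \cite{LX22} chooses $j\in\{0,\ldots,k\}$ uniformly, searches clockwise until $j$ targets are found, and then searches anticlockwise from the root. On average it leaves $(n-k)/(k+1)=m-s-1$ vertices unsearched. By Jensen's inequality, $V_A\ge p^{n+1-m+s}$.

Against a non-adaptive Searcher, let the Hider choose a residue class modulo $m$ uniformly at random. For $u\le m$, the last $u$ vertices of any search form an interval, which is free of targets with probability $1-u/m$. So the number of vertices left unsearched is uniform on $\{0,\ldots,m-1\}$, and $V_N\le p^{n+1-m}/(m(1-p))$. Therefore
\[
\frac{V_A}{V_N}\ge m(1-p)p^s=\frac{(k+1)s+1}{s+1}\left(\frac{s}{s+1}\right)^s,
\]
which tends to $(k+1)/e$ as $s\to\infty$.
\end{proof}

\section{Graphs with a large adaptivity gap}
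\label{sec:lower}

In this section we prove the lower bounds in Theorem~\ref{thm:main}. The idea is to choose weights so that the placements that are hardest to reach all require different regions, but the Searcher can tell which region she needs from what she finds along the way.

\subsection{Extreme placements}

Let $d(H)$ be the least weight of a region containing $H$, and let $D$ be the maximum of $d(H)$ over all sets of at most $k$ vertices. We call such a set {\em extreme} if $d(H)=D$.

\begin{lemma}\label{lem:extreme}
Suppose that
\begin{enumerate}
\item[(a)] there are $M$ adaptive pure strategies such that every extreme set $H$ has $c(S_\sigma(H))=D$ for at least one of them;
\item[(b)] there are $L$ extreme Hider strategies $H_1,\ldots,H_L$ with $d(H_i\cup H_j)>D$ for all $i\neq j$.
\end{enumerate}
If all the weights are multiplied by $\lambda$, then $\liminf_{\lambda\to\infty}V_A/V_N\ge L/M$.
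\end{lemma}
\begin{proof}
Let $\varepsilon$ be the least positive difference between the weights of two regions, and let $n$ be the number of non-root vertices. Fix $\eta\in(0,1)$. With probability $1-\eta$, the adaptive Searcher uses one of the $M$ strategies, chosen uniformly. Otherwise she guesses $H$ uniformly and starts with a lightest region containing her guess. Her expected payoff is at least $(1-\eta)e^{-\lambda D}/M$ against an extreme set, and at least $\eta e^{-\lambda(D-\varepsilon)}/\binom nk$ against any other set. Hence $V_A\ge(1-\eta)e^{-\lambda D}/M$ for large $\lambda$.

Now let the Hider choose uniformly from $H_1,\ldots,H_L$. In a non-adaptive search, the longest initial segment of unscaled weight at most $D$ contains at most one of these sets. So $V_N\le e^{-\lambda D}(1/L+e^{-\lambda\varepsilon})$, and the result follows on letting $\eta\to0$.
\end{proof}

The {\em reduced graph} of a weighted graph is obtained in two steps. First, contract each connected component of the set of zero-weight vertices to one vertex. Then merge any non-root vertex of weight zero that has only one neighbor into that neighbor. A set has the same value of $d$ as its image in the reduced graph. An adaptive strategy for the reduced graph can be run on the original graph at the same cost, by searching all the vertices of a merged set together. So it is enough to check (a) and (b) in the reduced graph.

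The next lemma allows us to work with two targets.

\begin{lemma}\label{lem:pin}
Let $k\ge3$. Suppose that an edge $uv$ of a weighted graph lies on a cycle, that $c_v>0$, and that $u$ is joined to $O$ by a path of weight zero. Insert $k-2$ vertices of weight $w$ into this edge. As $w\to\infty$, the lower limit of $V_A/V_N$ for $k$ targets on the new graph is at least the ratio for two targets on the old graph.
\end{lemma}
\begin{proof}
Let $V_A'$ and $V_N'$ be the values for two targets on the old graph. Deleting the new vertices from a search of the new graph leaves a search of the old graph. By placing a target at every new vertex, the Hider therefore ensures that $V_N\le e^{-(k-2)w}V_N'$.

With probability $1-\eta$, let the adaptive Searcher go to $u$ at no risk, search the new vertices, and then follow an optimal strategy for two targets, using the outcomes she already knows. If all the new vertices contain targets, her expected payoff is at least $(1-\eta)e^{-(k-2)w}V_A'$. With probability $\eta$, she chooses a new vertex uniformly and leaves it until last, which is possible because it lies on a cycle. If some new vertex is empty, this gives her at least a positive constant times $e^{-(k-3)w}$. So $V_A\ge(1-\eta)e^{-(k-2)w}V_A'$ for large $w$.
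\end{proof}

\subsection{Graphs that are not cacti}

Let $m\ge k+1$ and $r\ge k$. The graph $\Theta(m,r)$ consists of $m$ internally disjoint paths from $O$ to a vertex $Q$. One path is {\em short}: its vertices, including $Q$, have total weight $2r$. The others are {\em long}: each has $4r+1$ interior vertices of weight 1, numbered from $O$.

\begin{lemma}\label{lem:theta}
The graph $\Theta(m,r)$ satisfies the conditions of Lemma~\ref{lem:extreme} with $M=\binom{m-1}{k}$ and $L=\binom{r-1}{k-1}$.
\end{lemma}
\begin{proof}
Put $D_0=k(2r+1)+r$. Given a set $H$ of at most $k$ vertices, consider two regions containing it. The first joins each target to $O$ along its own path, where $Q$ is counted as part of the short path. The second contains the short path and joins each target on a long path to $Q$. Apart from the weight $2r$ of the short path in the second region, each target contributes at most $4r+2$ to the sum of the two weights. So this sum is at most $2r+k(4r+2)=2D_0$, with equality only if there are $k$ targets on distinct long paths.

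It follows that $D\le D_0$. Moreover, if $d(H)=D_0$, the targets lie on $k$ distinct long paths and the first region has weight $D_0$. This is the region searched by guessing the $k$ paths and following each from $O$ until a target is found. So (a) holds provided that $D=D_0$.

For positive integers $z_1,\ldots,z_k$ with sum $r$, let $H_z$ consist of vertex $2r+1+z_i$ of the $i$th long path, for $i=1,\ldots,k$. There are $L$ such sets, and for each of them both of the regions above have weight $D_0$. We claim that, up to vertices of weight zero, every other region $S\supseteq H_z$ is heavier.

This is clear if $S$ contains the first region. If it does not, then some target is reached through $Q$, so $S$ contains a complete path from $O$ to $Q$. Also, $S$ contains at least $2r+1-z_i$ interior vertices of the $i$th long path, with equality only if they join the target to $Q$. These numbers sum to $D_0-2r$. The complete path adds $2r$ if it is short and more than $2r$ if it is long. This proves the claim, and hence $D=D_0$.

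Finally, the first region contains $H_{z'}$ only if $z'\le z$ in every coordinate, and the second only if $z'\ge z$. Either inequality forces $z'=z$, which proves (b).
\end{proof}

\begin{proposition}\label{prop:noncactus}
If $G$ is not a cactus, then $\rho_k(G)=\infty$.
\end{proposition}
\begin{proof}
Since two cycles share an edge, some two vertices are joined by three internally disjoint paths. A minimal set of edges separating these vertices has size $m\ge3$, and its removal leaves exactly two components. Give all the vertices of $G$ weight zero. Insert one vertex of weight $2r$ into one of the $m$ edges, and $4r+1$ vertices of weight 1 into each of the others. The reduced graph is $\Theta(m,r)$. Lemmas~\ref{lem:extreme} and~\ref{lem:theta} for two targets, followed by Lemma~\ref{lem:pin} if $k\ge3$, give $\rho_k(G)\ge(r-1)/\binom{m-1}2$ for every $r\ge2$.
\end{proof}

The same example determines the order of the worst ratio among graphs of a given size.

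\begin{proposition}\label{prop:size}
On any graph with $n$ non-root vertices, $V_A\le\binom n{k-1}V_N$. For fixed $k$, the order $n^{k-1}$ is best possible, even for equal success probabilities.
\end{proposition}
\begin{proof}
The non-adaptive Searcher draws $\sigma$ from an optimal adaptive strategy and picks a set $A$ of $k-1$ non-root vertices uniformly. She uses the order that $\sigma$ would follow if the targets were exactly at $A$. With probability $1/\binom n{k-1}$, the set $A$ consists of the first $k-1$ targets that $\sigma$ finds against $H$, and then her payoff is $P(H,\sigma)$.

For the second statement, take $\Theta(k+1,r)$ with all non-root weights equal to 1. Then $n=k(4r+1)+2r$, and Lemma~\ref{lem:extreme} applies with $L/M=\binom{r-1}{k-1}$.
\end{proof}

\subsection{Cacti and trees}

\begin{proposition}\label{prop:kappa}
If $G$ is a cactus, then $\rho_k(G)\ge\kappa(G)$.
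\end{proposition}
\begin{proof}
Assume $\kappa=\kappa(G)\ge1$, and give all the vertices of $G$ weight zero. In each of two cases we insert new vertices so that Lemma~\ref{lem:extreme} applies for two targets, with $M=1$ and $L=\kappa$. In both cases Lemma~\ref{lem:pin} then gives the result for larger $k$.

\textbf{Case 1.} Some path from the root in the tree of cells contains rings $X_1,\ldots,X_\kappa$, in this order. Insert vertices $x_i$ and $x_i'$, each of weight $2^{\kappa-i}$, into the two edges joining $X_i$ to its anchor. Searching one of $x_i,x_i'$ for each $i$ gives access to every vertex of weight zero. So a set containing none of the pairs $H_i=\{x_i,x_i'\}$ has $d(H)\le2^\kappa-1$, whereas
\[
d(H_i)=\sum_{j<i}2^{\kappa-j}+2\cdot2^{\kappa-i}=2^\kappa.
\]
The extreme sets are therefore $H_1,\ldots,H_\kappa$. For $i<j$, a region containing $H_i\cup H_j$ has weight at least $2^\kappa+c(H_j)$, so (b) holds. For (a), the Searcher goes through $x_1,x_2,\ldots$ until she finds a target at some $x_i$, and then searches $x_i'$.

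\textbf{Case 2.} Some ring has $\kappa$ junctions. Let $m>2\kappa$. Insert vertices $1,\ldots,3m-1$ of weight 1 into its cycle, in clockwise order from the anchor, so that for $i=1,\ldots,\kappa$ a junction $u_i$ lies between $m-2i$ and $m-2i+1$. Insert a vertex $x_i$ of weight $i+1$ into an edge that leaves the cycle at $u_i$. The reduced graph is a cycle through the root with a leaf $x_i$ attached to each $u_i$.

Two targets on the cycle leave an interval of weight at least $m-1$ empty, so they have $d(H)\le2m$. A leaf $x_i$ together with another leaf, a junction or a vertex $y\le m-2i$ has $d(H)\le m+2\kappa\le2m$. For $y>m-2i$, the three choices of which part of the cycle to omit give
\[
d(\{x_i,y\})=i+1+\min\{y,\ 4m-2i-y,\ 2m+2i-1\}\le2m+1,
\]
with equality exactly when $y=2m-i$. So the extreme sets are $H_i=\{x_i,2m-i\}$ for $i=1,\ldots,\kappa$. Condition (b) holds because the leaves have positive weight. For (a), the Searcher goes anticlockwise until she finds a target at some $2m-i$, and then goes clockwise from the root to $u_i$ and $x_i$.
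\end{proof}

We next show that the exponential dependence on $k$ in Theorem~\ref{thm:main} cannot be avoided. Recall that $k^k/k!\ge e^{k-1}/\sqrt k$.

\begin{proposition}\label{prop:exp}
The supremum of $\rho_k$ over all trees is at least $k^k/k!$. For even $k$ and every $\kappa\ge1$, there is a cactus $G$ with $\kappa(G)=\kappa$ and $\rho_k(G)\ge\kappa^{k/2}$.
\end{proposition}
\begin{proof}
Join $O$ to $k$ hubs of weight $w$, and attach to each hub $r$ leaves with success probability $q$. With probability $1-\eta$, the adaptive Searcher deals with the branches in turn. In each, she searches the hub and then the leaves in a random order, and she moves on as soon as she finds a target. With probability $\eta$ she leaves a random branch until last, which makes it worse for the Hider to leave a branch empty when $w$ is large. So for large $w$,
\[
V_A\ge(1-\eta)e^{-kw}\left(\frac{q(1-q^r)}{r(1-q)}\right)^k.
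\]
Now let the Hider choose one leaf in each branch, independently and uniformly. Let $T$ be the number of leaves that a non-adaptive search visits up to the last target. By the inequality of arithmetic and geometric means, $\Pr(T\le t)\le(t/(kr))^k$. Since $\sum_{t\ge0}t^kq^t\le k!/(1-q)^{k+1}$,
\[
\mathbb E\,q^T=(1-q)\sum_{t\ge0}q^t\Pr(T\le t)\le\frac{k!}{(kr(1-q))^k}.
\]
The payoff is $e^{-kw}q^T$, so $V_A/V_N\ge(1-\eta)(q(1-q^r))^kk^k/k!$. Let $\eta\to0$ and $r\to\infty$, and then let $q\to1$.

For the second statement, join $k/2$ copies of the reduced graph of Case 2 above at their roots. The function $d$ is additive over the copies. Its maximum for $j\le k$ targets in one copy is $3mj/(j+1)+O(1)$ as $m\to\infty$. Since $j/(j+1)$ is increasing and strictly concave, for large $m$ an extreme set consists of an extreme pair in each copy. Lemma~\ref{lem:extreme} applies with $M=1$ and $L=\kappa^{k/2}$.
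\end{proof}

\section{Approximately optimal strategies on a cactus}
\label{sec:upper}

We now prove the upper bounds in Theorem~\ref{thm:main}. On a cycle, a pure Hider strategy was good enough. On a tree with many branches the Hider must randomize, and he must do so without letting one target give away the others. We begin with a strategy of this kind that is available on any graph.

\subsection{A Hider strategy against adaptive search}

The strategy is a variant of the product distributions of \cite{Lidbetter13,Lidbetter20}. Give each vertex a {\em mass} $a_v\ge0$, with $a_O=0$, and write $a(S)=\sum_{v\in S}a_v$. Define
\[
f(H)\equiv\min\{c(S)-a(S): S\text{ is a region containing }H\},\qquad
Z\equiv\sum_{1\le|H|\le k}e^{f(H)}\prod_{v\in H}a_v.
\]

\begin{lemma}\label{lem:hider}
For any graph and any masses with $Z>0$, we have $V_A\le k(k+1)/Z$.
\end{lemma}
\begin{proof}
We first show that for every adaptive $\sigma$ and every $j\ge1$,
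\begin{align}
\sum_{|H|=j}e^{f(H)}\Big(\prod_{v\in H}a_v\Big)P(H,\sigma)\le1. \label{eq:marks}
\end{align}
By the definition of $f$ and the inequality $xe^{-x}\le1-e^{-x}$, the term for $H$ is at most
\[
\Big(\prod_{v\in H}a_v\Big)e^{-a(S_\sigma(H))}\le\prod_{v\in H}(1-e^{-a_v})\prod_{v\in S_\sigma(H)\setminus H}e^{-a_v}.
\]
Mark each vertex $v$ independently with probability $1-e^{-a_v}$, and run $\sigma$ with the marks in the role of targets. The last expression is the probability that the first $j$ marked vertices found form the set $H$. These events are disjoint, which proves~(\ref{eq:marks}).

Fix distinct non-root vertices $u_1,\ldots,u_k$. The Hider chooses $H$ with probability $e^{f(H)}\prod_{v\in H}a_v/Z$. He then hides at $H\cup\{u_1,\ldots,u_i\}$, where $i\ge0$ is least such that this set has size $k$. Given $\sigma$, let $\sigma^i$ be the strategy that runs $\sigma$ while treating $u_1,\ldots,u_i$ as if they contained targets. The payoff of $\sigma$ against the enlarged set is at most $P(H,\sigma^i)$. Summing~(\ref{eq:marks}) for $\sigma^i$ over $0\le i\le k$ and $1\le j\le k$ gives the result.
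\end{proof}

\subsection{Decomposing the cactus}

Fix a weighted cactus with parameter $\kappa$, and put
\[
\tau\equiv\frac1{5(\kappa+1)}.
\]
If the total weight is less than $\tau$, then $V_N\ge e^{-\tau}$ and the upper bounds are trivial, so we assume otherwise. Our aim is to define a sum $\Omega$ that estimates both $1/V_N$ and $1/V_A$. To do so, we collect the outer parts of the cactus into groups of mass about $\tau$. The Searcher can afford to search a whole group, while the Hider has enough room to randomize within one.

A cell is in the {\em core} if it and its descendants have total weight at least $\tau$. A ring is {\em heavy} if its own weight is at least $\tau$, and the other core cells are {\em plain}. A {\em tip} is a plain cell with no child in the core. A {\em twig} is the union of a non-core cell whose parent is in the core with all its descendants.

We refer to twigs and tips as {\em items}. They are pairwise disjoint. The {\em base} of a twig is the anchor of its top cell, and the base of a tip is any fixed vertex of the tip. We set $a_v=\min\{c_v,\tau\}$ on the items, and $a_v=0$ on the plain cells that are not tips. Masses on heavy rings will be chosen in Subsection~\ref{sec:hider}. Every item has mass at most $\tau$, and the mass of a twig equals its weight.

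Link each plain cell that has plain children to one of them. This partitions the plain cells into descending paths, which we call {\em chains}. The lowest cell of such a chain either is a tip or has a heavy ring as a child. We also regard each junction of a heavy ring as a chain by itself. The base of every item then lies in exactly one chain.

For each chain, list the items based in it from the lowest cell upwards, starting with the tip if there is one. Cut the list into consecutive blocks, ending a block as soon as its mass reaches $\tau$. This gives blocks $R_1,\ldots,R_m$ with masses in $[\tau,2\tau)$, which we call {\em groups}, and a possibly empty remainder $R_{m+1}$ of mass less than $\tau$. We allow $m=0$. For a group $R$, let $b(R)$ be the base of its last item. If the chain ends in a tip, the items based in the tip have total mass at least $\tau$, so $m\ge1$ and $b(R_1)$ lies in the tip.

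We now assign every vertex to a group or to a heavy ring, as follows.
\begin{enumerate}
\item The vertices of a heavy ring are assigned to that ring.
\item In each chain, $R_{i+1}$ is assigned to the group $R_i$, for $1\le i\le m$.
\item If a chain ends in a tip, its cells and $R_1$ are assigned to the group $R_1$.
\item If a chain of plain cells does not end in a tip, its cells and $R_1$ are assigned to one heavy ring that is a child of its lowest cell.
\item If a chain is a junction of a heavy ring, $R_1$ is assigned to that ring.
\end{enumerate}
The twigs assigned to a group have total weight at most $4\tau$. Those assigned to a heavy ring have total weight at most $2\tau(\kappa+1)$. Both quantities are at most $4/5$.

A {\em pattern} $\pi$ consists of a set $\mathcal R$ of groups and an integer $j_X\ge0$ for each heavy ring $X$, such that
\[
1\le|\mathcal R|+\sum_Xj_X\le k.
\]
The {\em members} of $\pi$ are the groups in $\mathcal R$ and the rings with $j_X\ge1$. The {\em active} cells are these rings, the cells containing $b(R)$ for $R\in\mathcal R$, and all their ancestors.

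For an active heavy ring $X$, let $J_X$ be the set of its junctions that are anchors of active cells or equal to $b(R)$ for some $R\in\mathcal R$. Put $g_X=g(X,J_X,j_X)$, and define
\[
W(\pi)\equiv\sum_{X\text{ active}}c(X)-\sum_{X\text{ active and heavy}}g_X,\qquad \Omega\equiv\sum_\pi e^{W(\pi)}.
\]

\subsection{The Searcher's strategy}

\begin{lemma}\label{lem:searcher}
We have $1/V_N\le2^ke^{4k/5}\Omega$. On a tree, the factor $2^k$ may be omitted.
\end{lemma}
\begin{proof}
Given a pattern $\pi$, fix $j_X+1$ intervals as in Lemma~\ref{lem:intervals} for each active heavy ring $X$. Take the union of the active cells, and delete one of these intervals from each active heavy ring. Then add every twig that is assigned to a member of $\pi$ and whose base lies in the resulting set. No anchor of an active cell is deleted, so we obtain a region. Its weight is at most $W(\pi)+4k/5$, and there are $\prod_X(j_X+1)\le2^k$ ways to choose the intervals. On a tree there is only one.

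By Lemma~\ref{lem:cover}, it remains to show that every Hider strategy $H$ lies in one of these regions. Let $\mathcal R$ be the set of groups to which targets are assigned, and let $j_X$ be the number of targets assigned to $X$. A target assigned to $X$ rules out at most one interval of $X$, namely one that contains the target or the base of its twig. So from each active heavy ring we can delete an interval that is not ruled out.

This covers the targets assigned by rules 1 and 5. Under rules 3 and 4, every cell of the chain is active and plain, so those targets are covered too. Under rule 2, the target lies in a twig of $R_{i+1}$, where $R_i\in\mathcal R$. In a chain of plain cells, the base of this twig is in the cell of $b(R_i)$ or a higher cell of the chain, and these are active. In a junction of $X$, the base is $b(R_i)\in J_X$. In either case the twig is added.
\end{proof}

\subsection{The Hider's strategy}
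\label{sec:hider}

On a heavy ring the Hider will use only a few vertices, none of which can be searched cheaply. Let $B\equiv k^2(\kappa+1)^2$.

\begin{lemma}\label{lem:sites}
Each heavy ring $X$ has a set of at most $B$ vertices, called {\em sites}, with the following properties.
\begin{enumerate}
\item[(a)] If a region $S$ contains a site of $X$, then $c(S\cap X)\ge\tau/2$.
\item[(b)] For every set $J$ of junctions of $X$ and every $1\le j\le k$, there is a non-empty set $Y$ of at most $j$ sites such that every interval disjoint from $J\cup Y$ has weight at most $g(X,J,j)+\tau/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $J$ varies, at most $\binom{\kappa+2}2$ intervals occur as components of $X\setminus J$. For each of them and each $1\le i\le k$, fix a set of at most $i$ of its vertices that minimizes the largest weight of a subinterval avoiding the set. The part of an optimal $Y$ in each component can be replaced by one of these fixed sets. So the minimum in~(\ref{eq:g}) is always attained within a pool of at most $\binom{\kappa+2}2\binom{k+1}2$ vertices. This number is at most $B-1$, since $\kappa\ge1$ and $k\ge2$.

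Call $v\in X$ {\em deep} if both intervals that run from an end of $X$ to $v$, including $v$, have weight at least $\tau/2$. Since $c(X)\ge\tau$, the deep vertices form a non-empty interval, and the parts of $X$ on either side of it each have weight less than $\tau/2$. Move each vertex of the pool to the nearest deep vertex. The sites are the resulting vertices, together with one arbitrary deep vertex. Property (a) follows because $X\setminus S$ is an interval.

For (b), take an optimal set in the pool and move its vertices in this way. If it is empty, use any one site instead. An interval that avoids the new set but meets the old one lies entirely on one side of the deep vertices, so it has weight less than $\tau/2$. An interval that avoids $J$ and the old set has weight at most $g(X,J,j)$.
\end{proof}

We give each site mass $\tau/(2B)$, and the other vertices of heavy rings mass zero. All the masses are now defined.

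\begin{lemma}\label{lem:Z}
With these masses, $Z\ge(\tau/(4B))^ke^{-k/5}\Omega$. On a tree, $Z\ge\tau^ke^{-k/5}\Omega$.
\end{lemma}
\begin{proof}
Fix a pattern $\pi$. For each ring with $j_X\ge1$, let $Y_X$ be the set given by Lemma~\ref{lem:sites}(b) for $J_X$ and $j_X$. For the other heavy rings let $Y_X=\emptyset$. Let $\mathcal H(\pi)$ be the family of sets that consist of $\bigcup_XY_X$ and one vertex of positive mass from each group in $\mathcal R$. These sets have between 1 and $k$ elements. We claim that
\begin{align}
f(H)\ge W(\pi)-k/5\quad\text{for all }H\in\mathcal H(\pi). \label{eq:f}
\end{align}

Let $S$ be a region containing $H$. For each $R\in\mathcal R$, it meets some item of $R$. In a chain of plain cells, this item is based in the cell of $b(R)$ or a lower cell, so $S$ meets the cell of $b(R)$. If the chain is a junction, then $S$ contains $b(R)$ itself. Also, $S$ meets each ring with $j_X\ge1$, because $Y_X$ is non-empty. It follows that $S$ meets every active cell, and that it contains $J_X\cup Y_X$ for every active heavy ring $X$.

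We bound $\delta_X\equiv c(S\cap X)-a(S\cap X)$ for each cell $X$.
\begin{itemize}
\item In all cases $\delta_X\ge0$. Outside the heavy rings this holds because $a_v\le c_v$. On a heavy ring it follows from Lemma~\ref{lem:sites}(a), since $a(X)\le\tau/2$.
\item If $X$ is an active single vertex, then $\delta_X=c(X)$ unless $X$ is a tip, in which case $\delta_X\ge c(X)-\tau$.
\item If $X$ is an active ring that is not heavy, then $\delta_X\ge0\ge c(X)-\tau$.
\item If $X$ is an active heavy ring, then $X\setminus S$ is an interval avoiding $J_X\cup Y_X$, so it has weight at most $g_X+\tau/2$. Hence $\delta_X\ge c(X)-g_X-\tau$.
\end{itemize}
The active cells lie on at most $k$ paths from the root, and each such path contains at most $\kappa$ rings and one tip. Summing over all cells gives $c(S)-a(S)\ge W(\pi)-k(\kappa+1)\tau$, which proves~(\ref{eq:f}).

Every group has mass at least $\tau$, so
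\[
\sum_{H\in\mathcal H(\pi)}\prod_{v\in H}a_v\ge\tau^{|\mathcal R|}\left(\frac\tau{2B}\right)^{\sum_X|Y_X|}\ge\left(\frac\tau{2B}\right)^k.
\]
A set $H\in\mathcal H(\pi)$ determines the members of $\pi$. If $r$ of them are rings, there are at most $\binom kr\le2^k$ possibilities for their positive integers $j_X$. So each $H$ arises from at most $2^k$ patterns, and summing over $\pi$ gives the first bound. On a tree there are no sites, so the displayed sum is at least $\tau^k$, and $H$ determines $\pi$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Part (i) is Proposition~\ref{prop:noncactus}, and the lower bound in (ii) is Proposition~\ref{prop:kappa}. Every subdivision of a cactus is a cactus with the same $\kappa$. For any weights on it, Lemmas~\ref{lem:hider}, \ref{lem:searcher} and~\ref{lem:Z} give
\[
\frac{V_A}{V_N}\le\frac{k(k+1)}Z\cdot2^ke^{4k/5}\Omega\le k(k+1)\left(\frac{8eB}\tau\right)^k=k(k+1)\left(40ek^2(\kappa+1)^3\right)^k.
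\]
On a tree, $\tau=1/5$ and the same lemmas give $V_A/V_N\le k(k+1)(e/\tau)^k$, which is (iii). \hfill$\square$

\section{A continuous version of the game}
\label{sec:cont}

For the continuous game of \cite{LX22}, we can almost close the factor $e$ left open by Theorem~\ref{thm:cycle}. The game is played on the interval $[0,1]$ with its ends identified to form the root. The Hider chooses $k$ points. An expanding search is a nested family of connected sets containing the root, where the set searched by time $t$ has length $t$. If all the targets have first been found at time $T$, the payoff is $p^T$, where $p\in(0,1)$. \cite{LX22} proved that
\begin{align}
V_A=p^{k/(k+1)}\quad\text{and}\quad p^{1-1/(2k)}\le V_N\le\frac{k(p-p^{1-1/k})}{\log p}. \label{eq:LX}
\end{align}

We will use the minimax theorem of \cite{AG88}, by which a game with bounded payoff has a value if the maximizer's pure strategies form a compact Hausdorff space on which the payoff is upper semicontinuous. It applies to the non-adaptive game. Indeed, a search is described by the length $s(t)$ covered clockwise by time $t$, and these functions are 1-Lipschitz and form a compact set under uniform convergence. For fixed targets, the condition $T\le t$ says that $(s(t),s(t)+1-t)$ contains no target, and this is a closed condition on $s$.

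\begin{theorem}\label{thm:cont}
In the continuous game with $k\ge2$ targets, for every $p\in(0,1)$ and every $\gamma$ with $0<\gamma\le-(\log p)/k$,
\begin{align}
\frac{e^{1-1/k}}k\le\frac{V_N}{p^{k/(k+1)}}\le e^{\gamma/(k+1)}\,\frac{1-e^{-\gamma}}\gamma. \label{eq:cont}
\end{align}
In particular, $V_N\le ep^{k/(k+1)}/(k+1)$ when $p\le e^{-k(k+1)}$, and
\[
\frac{k+1}e\le\sup_p\frac{V_A}{V_N}\le\frac{k+1}e+\frac1{ek}.
\]
\end{theorem}
\begin{proof}
Write $\lambda=-\log p$ and $U=1-T$, so that the payoff is $pe^{\lambda U}$.

For the upper bound, let $\delta=\gamma/\lambda\le1/k$ and $m=(1+\delta)/(k+1)$, so that $\delta\le m\le1/k$. The Hider chooses $\theta$ uniformly in $(0,\delta)$ and hides at $im-\theta$ for $i=1,\ldots,k$. These are all the points of $(0,1)$ that are congruent to $-\theta$ modulo $m$. An interval of length $u$ is therefore free of targets with probability at most $\max\{m-u,0\}/\delta$. So against any non-adaptive search, $U$ is stochastically at most a uniform variable on $[m-\delta,m]$, and
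\[
V_N\le p\int_0^1e^{\lambda(m-\delta t)}\,dt=p^{k/(k+1)}e^{\gamma/(k+1)}\,\frac{1-e^{-\gamma}}\gamma.
\]

For the lower bound, fix a mixed Hider strategy, and let $P^*$ be the supremum of the expected payoffs of non-adaptive searches against it. By the minimax theorem, it is enough to bound $P^*$. Let $X_1\le\cdots\le X_k$ be the random positions of the targets, with $X_0=0$ and $X_{k+1}=1$. Let $x_i(\theta)$ be the $\theta$-quantile of $X_i$, with $x_0\equiv0$ and $x_{k+1}\equiv1$.

Fix $i\in\{0,\ldots,k\}$ and $\xi\in(0,1)$, except that we take $\xi=1$ if $i=0$ and $\xi=0$ if $i=k$. For $t\in(0,1)$, consider the open interval
\[
I(t)=\big(x_i(\xi(1-t)+t),\ x_{i+1}(\xi(1-t))\big).
\]
Let $\ell_{i,\xi}(t)$ be its right endpoint minus its left endpoint. This may be negative, in which case the interval is empty. The intervals shrink as $t$ increases, so the complements of the non-empty ones can be extended to a single expanding search. The probability that $I(t)$ is free of targets is at least
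\[
\Pr\big(X_i\le x_i(\xi(1-t)+t)\big)-\Pr\big(X_{i+1}<x_{i+1}(\xi(1-t))\big)\ge t.
\]
So this search has $\Pr(U\ge\ell_{i,\xi}(t))\ge t$ for all $t$, which implies $P^*\ge p\int_0^1e^{\lambda\ell_{i,\xi}(t)}\,dt$. We apply Jensen's inequality with the density $w(t)=k(1-t)^{k-1}$, for which $\int_0^1w\log w=\log k-1+1/k$. This gives
\begin{align}
\log(P^*/p)\ge\lambda\int_0^1w(t)\ell_{i,\xi}(t)\,dt-\log k+1-1/k. \label{eq:jensen}
\end{align}

It remains to choose $i$ and $\xi$. Let $\theta_1>\cdots>\theta_k$ be $k$ independent uniform points of $(0,1)$ arranged in decreasing order, with $\theta_0=1$ and $\theta_{k+1}=0$. Put $t_i=\theta_i-\theta_{i+1}$ and $\xi_i=\theta_{i+1}/(1-t_i)$. The vector $(t_0,\ldots,t_k)$ is uniform on the simplex. Hence $t_i$ has density $w$ and is independent of the other coordinates divided by $1-t_i$, and in particular of $\xi_i$. Moreover,
\[
\sum_{i=0}^k\ell_{i,\xi_i}(t_i)=\sum_{i=0}^k\big(x_{i+1}(\theta_{i+1})-x_i(\theta_i)\big)=1.
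\]
Taking expectations, we see that the integral in~(\ref{eq:jensen}) is at least $1/(k+1)$ for some $i$ and $\xi$. Therefore $P^*\ge p^{k/(k+1)}e^{1-1/k}/k$.

The remaining statements follow by taking $\gamma=k+1$ and using $ke^{1/k}\le k+1+1/k$.
\end{proof}

The last step of the lower bound uses identically distributed variables with constant sum and large entropy. This device is borrowed from work on sum-free sets by \cite{KSS18} and \cite{LS19}. Here the variables must also give rise to nested intervals, which is the reason for using uniform spacings.

For $p\le e^{-k(k+1)}$, the theorem determines $V_N$ to within a factor $ke^{1/k}/(k+1)\le e^{1/(2k^2)}$. For $k=2$ and $p\le e^{-4}$, the choice $\gamma=2$ in~(\ref{eq:cont}) gives
\[
0.824\,p^{2/3}\le V_N\le0.843\,p^{2/3}.
\]
For every $k\ge2$, it follows that as $p\to0$ the value differs by an unbounded factor from each of the two bounds in~(\ref{eq:LX}).

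\section{Conclusion}
\label{sec:conc}

For any fixed number $k\ge2$ of targets, we have identified the classes of graphs on which a plan made in advance is within a constant factor of the best adaptive search, whatever the subdivision and the success probabilities. There are three obstructions: cycles that share an edge, long sequences of nested cycles, and cycles with many junctions.

Several quantitative questions remain. For cacti, the best exponent of $\kappa$ lies between $k/2$ and $3k$ when $k$ is even. For trees, the exponential growth rate of the gap lies between $e$ and $5e$. We do not know whether the gap of a discrete cycle with unequal success probabilities is asymptotic to $k/e$, as it is for the circle. Finally, Theorem~\ref{thm:cont} stops short of an exact formula for the value of the continuous non-adaptive game.

\begin{thebibliography}{99}

\bibitem[Alpern and Gal(1988)]{AG88}
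Alpern S, Gal S (1988) A mixed-strategy minimax theorem without compactness. {\em SIAM Journal on Control and Optimization} 26(6):1357--1361.

\bibitem[Alpern and Gal(2003)]{AG03}
Alpern S, Gal S (2003) {\em The Theory of Search Games and Rendezvous}. Kluwer.

\bibitem[Alpern and Lidbetter(2013)]{AL13}
Alpern S, Lidbetter T (2013) Mining coal or finding terrorists: the expanding search paradigm. {\em Operations Research} 61(2):265--279.

\bibitem[Bradac et al.(2019)]{BSZ19}
Bradac D, Singla S, Zuzic G (2019) (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

\bibitem[Brethouwer and Fokkink(2023)]{BF23}
Brethouwer J-T, Fokkink R (2023) Search and rescue on a poset. arXiv:2312.06622.

\bibitem[Dean et al.(2008)]{DGV08}
Dean BC, Goemans MX, Vondr\'ak J (2008) Approximating the stochastic knapsack problem: the benefit of adaptivity. {\em Mathematics of Operations Research} 33(4):945--964.

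\bibitem[Hohzaki(2016)]{H16}
Hohzaki R (2016) Search games: literature and survey. {\em Journal of the Operations Research Society of Japan} 59(1):1--34.

\bibitem[Kleinberg et al.(2018)]{KSS18}
Kleinberg R, Sawin W, Speyer DE (2018) The growth rate of tri-colored sum-free sets. {\em Discrete Analysis} 2018:12.

\bibitem[Lidbetter(2013)]{Lidbetter13}
Lidbetter T (2013) Search games with multiple hidden objects. {\em SIAM Journal on Control and Optimization} 51(4):3056--3074.

\bibitem[Lidbetter(2020)]{Lidbetter20}
Lidbetter T (2020) Search and rescue in the face of uncertain threats. {\em European Journal of Operational Research} 285(3):1153--1160.

\bibitem[Lidbetter and Lin(2019)]{LL19}
Lidbetter T, Lin KY (2019) Searching for multiple objects in multiple locations. {\em European Journal of Operational Research} 278(2):709--720.

\bibitem[Lidbetter and Xie(2022)]{LX22}
Lidbetter T, Xie Y (2022) The search and rescue game on a cycle. arXiv:2208.00482.

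\bibitem[Lov\'asz and Sauermann(2019)]{LS19}
Lov\'asz LM, Sauermann L (2019) A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$. {\em Proceedings of the London Mathematical Society} 119(1):55--103.

\end{thebibliography}

\end{document}
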